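# The permutahedron of posets of bounded decomposition width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear extensions of an $n$-element poset $P$, read as vectors of positions, span a polytope $Perm(P)$. Linear descriptions of it are known for series-parallel posets and some related classes. We show how a description of $Perm(P)$ is assembled under an arbitrary substitution. For fixed $k\ge 3$ this yields an extended formulation with $O(n^k)$ inequalities whenever $P$ has decomposition width at most $k$. Our main result is that this exponent is optimal up to an additive term of two: for every $\varepsilon>0$ and all large $n$, there is a poset of width at most $k$ for which every extended formulation has at least $n^{k-2-\varepsilon}$ inequalities, and every semidefinite one has size at least $n^{(k-2)/4-\varepsilon}$. These bounds are unconditional. We also derive conditional lower bounds for optimization and separation.

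## 1. Extended formulations of the permutahedron

Our notation is based on [2, 19]. Let $P=(N,<_P)$ be a poset with $n$ elements. A linear extension is an order-preserving bijection $\pi:N\to\{1,\dots,n\}$. We regard it as a vector in $\mathbb R^N$ and put
$$Perm(P):=\operatorname{conv}\{\pi:\pi\text{ is a linear extension of }P\}.$$
Minimizing $wx$ over $Perm(P)$ means scheduling unit jobs on one machine, subject to precedence constraints, with least total weighted completion time. We write $x(S)=\sum_{u\in S}x_u$. An *ideal* is a downward closed set, and the *width* is the largest size of an antichain.

Let $Q$ be a poset on $\{1,\dots,r\}$, $r\ge2$. The *substitution* $Q[M_1,\dots,M_r]$ consists of disjoint nonempty posets $M_i$, with all of $M_i$ below all of $M_j$ whenever $i<_Qj$. A poset has *decomposition width* at most $k$ if it can be built from singletons by substitutions into posets $Q$ of width at most $k$. This includes all posets of width at most $k$ and, for $k\ge2$, all series-parallel posets.

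An *extended formulation* of a polyhedron $T$ is a linear system whose solution set is mapped onto $T$ by an affine map. Let $\operatorname{xc}(T)$ be the least number of inequalities in such a system. Let $\operatorname{xc}_{\rm psd}(T)$ be the least $h$ such that $T$ is an affine image of an affine section of the cone of positive semidefinite $h\times h$ matrices. Neither quantity increases on passing to a face.

**Theorem 1.1.** *Fix $k\ge3$.*

(a) *Every $n$-element poset $P$ of decomposition width at most $k$ satisfies $\operatorname{xc}(Perm(P))=O(n^k)$.*

(b) *For every $\varepsilon>0$ and all sufficiently large $n$, there is an $n$-element poset $P$ of width at most $k$ with*
$$\operatorname{xc}(Perm(P))\ge n^{k-2-\varepsilon}\qquad\text{and}\qquad \operatorname{xc}_{\rm psd}(Perm(P))\ge n^{(k-2)/4-\varepsilon}.$$

Von Arnim, Faigle and Schrader [2] described $Perm(P)$ for series-parallel $P$ by ideal constraints and convex set constraints, and Schulz [19] determined a minimal such system. Queyranne and Wang [16] treated arbitrary processing times, and von Arnim, Schrader and Wang [3] treated $N$-sparse posets. Small extended formulations are known for antichains [9], and they follow from [1, 6] for two-dimensional posets. For width $k$, dynamic programming over the ideals gives a formulation of size $O(n^k)$ (cf. [15]).

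For bounded decomposition width, Sidney and Steiner [21] gave a polynomial optimization algorithm. Part (a) is its polyhedral counterpart. Part (b) shows that, in the worst case, no choice of auxiliary variables improves on the dynamic program by more than a factor $n^{2+o(1)}$. We know of no earlier lower bound for these polytopes whose exponent grows with the fixed width.

## 2. The permutahedron of a substitution

For a poset $M$ put
$$K(M):=\{y\in\mathbb R^M:y_u\le y_v\text{ if }u<_Mv\},\qquad Perm^\uparrow(M):=Perm(M)+K(M).$$
The cone $K(M)$ is generated by the constant vectors and the negatives of the incidence vectors of ideals. Hence a linear function $w$ is nonnegative on $K(M)$ if and only if $w(M)=0$ and $w(I)\le0$ for all ideals $I$.

For $P=Q[M_1,\dots,M_r]$, let $P^a$ and $P^c$ arise by turning every $M_i$ into an antichain and into a chain, respectively.

**Theorem 2.1.** *For every substitution $P=Q[M_1,\dots,M_r]$,*
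$$Perm(P)=\{x\in Perm(P^a):x|_{M_i}\in Perm^\uparrow(M_i)\text{ for all }i\},\tag{1}$$
$$Perm^\uparrow(P)=\{x\in Perm^\uparrow(P^a):x|_{M_i}\in Perm^\uparrow(M_i)\text{ for all }i\}.\tag{2}$$

This is a polyhedral form of Sidney's theorem on job modules [20]. The proof uses his decomposition, in the following version, and a classical interchange argument.

**Lemma 2.2.** *Let $M$ be a poset and $w\in\mathbb R^M$. There are a partition of $M$ into blocks $B_1,\dots,B_h$ and a linear extension $\sigma$ listing these blocks one after another, with the following properties.*

(i) *The averages $w(B_j)/|B_j|$ are nonincreasing.*

(ii) *If $\bar w$ arises by averaging $w$ on each block and $w'=w-\bar w$, then $w'x\ge w'\sigma$ for all $x\in Perm^\uparrow(M)$.*

**Proof.** Choose $B_j$ as a nonempty ideal of largest average in $M\setminus(B_1\cup\dots\cup B_{j-1})$. Since $B_j\cup B_{j+1}$ is a candidate at step $j$, (i) holds. Moreover, $w'(B_j)=0$, and $w'(I\cap B_j)\le0$ for every ideal $I$ of $M$. Thus $w'$ is nonnegative on $K(M)$.

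Let $\tau$ be a linear extension minimizing $w'$, with initial segments $I_0,\dots,I_{|M|}$. Then
$$w'\tau=\sum_j\sum_t-w'(I_t\cap B_j),$$
and all terms are nonnegative. Obtain the linear extension $\sigma$ by listing $B_1,\dots,B_h$, each in the order of $\tau$. Every nonempty proper initial segment of a block contributes exactly once to the corresponding sum for $\sigma$, and at least once to the sum for $\tau$. Hence $w'\sigma\le w'\tau$. □

**Proof of Theorem 2.1.** A linear extension of $P$ is also one of $P^a$. Its restriction to $M_i$ is the sum of a linear extension of $M_i$ and the vector counting earlier elements outside $M_i$. The latter vector lies in $K(M_i)$. Also, $K(P)$ is contained in $K(P^a)$ and restricts into $K(M_i)$. This proves both inclusions "$\subseteq$".

Now let $x$ belong to the right-hand side of (1), and let $w\in\mathbb R^N$. It suffices to find a linear extension $\pi$ of $P$ with $w\pi\le wx$. Apply Lemma 2.2 to every $M_i$, obtaining blocks, linear extensions $\sigma_i$ and a decomposition $w=\bar w+w'$.

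In $P^a$ the elements of $M_i$ can be permuted freely. By (i), some linear extension $\pi$ of $P^a$ minimizing $\bar w$ therefore lists every $M_i$ in the order $\sigma_i$. Choose such a $\pi$ with the fewest *runs*, a run being a maximal consecutive sequence of elements of one block.

Suppose that a block of $M_i$ has two successive runs $B',B''$, separated by a sequence $S$. Then $S$ contains no element of $M_i$. As its elements lie between two elements of $M_i$, they are incomparable with all of $M_i$. Let $\omega$ be the average of the block. Interchanging $S$ with $B'$, or with $B''$, changes $\bar w\pi$ by
$$|B'|\,(\omega|S|-\bar w(S))\qquad\text{or}\qquad-|B''|\,(\omega|S|-\bar w(S)),$$
respectively. One of these numbers is nonpositive, and either interchange reduces the number of runs. This contradicts the choice of $\pi$.

So $\pi$ is a linear extension of $P$, and $\pi-\sigma_i$ is constant on each block of $M_i$. Since $w'$ sums to zero on each block, (ii) gives $w'\pi\le w'x$. Together with $\bar w\pi\le\bar wx$, this proves (1).

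For (2), only functions $w$ that are nonnegative on $K(P)$ need be considered. The same argument applies once we know that $\bar w$ is nonnegative on $K(P^a)$. Clearly $\bar w(N)=0$. Let $I$ be an ideal of $P^a$. Whenever $\emptyset\ne I\cap M_i\ne M_i$, replace $I\cap M_i$ by the union of the blocks of $M_i$ with positive average. The result is an ideal $I'$ of $P$ that is a union of blocks, and $\bar w(I)\le\bar w(I')=w(I')\le0$. □

Applying (1) once and then (2) repeatedly, we obtain a complete description of $Perm(P)$ with one subsystem for each substitution. In the series-parallel case only antichains and series compositions of two antichains occur in these subsystems, which accounts for the two types of inequalities in [2].

**Proof of Theorem 1.1(a).** Let $P=Q[M_1,\dots,M_r]$ with $Q$ of width at most $k$. The linear extensions of $P^c$ are the paths from $\emptyset$ to $N$ in the digraph of its ideals, with arcs $I\to I\cup\{u\}$. Such an arc puts $u$ in position $|I|+1$. Hence $Perm(P^c)$ is a linear image of the polytope of unit flows, which needs one inequality per arc. Passing to the maximal elements of $I\cup\{u\}$ shows that the number of arcs is $\sum_A|A|$, taken over the antichains $A$ of $P^c$.

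Next consider the pairs $(x,z)$ such that $z\in Perm(P^c)$ and each $x|_{M_i}$ is a convex combination of permutations of $z|_{M_i}$. The entries $z_1<z_2<\cdots$ of $z|_{M_i}$ increase along the chain. By Rado's theorem [17], the condition on $x|_{M_i}$ says that $x(M_i)=z(M_i)$ and that, for every $h$, its $h$ smallest entries sum to at least $z_1+\dots+z_h$. The sum of the $h$ smallest entries equals
$$\max_{\theta\in\mathbb R}\Bigl(h\theta-\sum_{u\in M_i}\max\{0,\theta-x_u\}\Bigr).$$
So the condition can be expressed with auxiliary variables and $O(|M_i|^2)$ linear inequalities. The resulting set of vectors $x$ is convex and contains all linear extensions of $P^a$. It is contained in $Perm(P^a)$, because that polytope contains $Perm(P^c)$ and is invariant under permutations within each $M_i$. Thus it equals $Perm(P^a)$.

Since $K(M_i)$ needs at most $|M_i|^2$ inequalities, (1) gives
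$$\operatorname{xc}(Perm(P))\le\sum_A|A|+O(n^2)+\sum_i\operatorname{xc}(Perm(M_i)).$$
Unfold this recursion over the at most $n-1$ substitutions. An antichain $A$ with $|A|\ge2$ has at most $k$ elements, which lie in different $M_i$. It is therefore counted at only one substitution, the lowest one containing it. The total is at most $\sum_{j=2}^kj\binom nj+O(n^3)=O(n^k)$. □

## 3. Faces in the bounded width case

The lower bounds rest on the following theorem. For their exponents it is essential that the number of elements is only linear in $L$.

**Theorem 3.1.** *There is an absolute constant $\gamma$ with the following property. Let $d,m,B,L$ be positive integers, and let $\ell_1,\dots,\ell_m$ be linear forms in $d$ variables with coefficients in $\{1,\dots,B\}$. Then there are a poset $P$ and a face $F$ of $Perm(P)$ such that*

(a) *$P$ has width at most $d+2$ and at most $L(2dmB)^\gamma$ elements;*

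(b) *the vertices $\pi_a$ of $F$ correspond bijectively to the vectors $a\in\{0,\dots,L\}^d$;*

(c) *for every $j$ and every $\varphi:\mathbb Z\to\mathbb R$, some affine function takes the value $\varphi(\ell_j(a))$ at $\pi_a$ for all $a$.*

We shall store a number as the point at which a chain is split into an early and a late part. Precedence relations copy it from one chain to the next, and overlapping chains produce products of the stored numbers. In this way a linear inequality can imitate a sum of squares.

**Proof.** Call a number *small* if its absolute value is bounded by a fixed polynomial in $d,m,B$.

We construct a poset of *jobs* $u$ with positive integer lengths $p_u$. As in [13], $P$ then arises by replacing each job by a chain of $p_u$ elements, which preserves the width. The positions of successive elements of such a chain differ by at least one. Setting these valid inequalities to equality defines a face $F_0$ of $Perm(P)$. Its vertices are the *schedules*, that is, the linear extensions of the poset of jobs. Let $x_u$ denote the completion time of job $u$, which is the position of its last element. We shall find $F$ as a face of $F_0$.

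*Step 1: A sum of squares.* Put $U=dBL$. We use integer variables $a_2,\dots,a_d$ and $v_0,\dots,v_{2m}$. The variables $v_g$ with $g$ odd range over $\{0,\dots,U\}$, and all others over $\{0,\dots,L\}$. Define
$$\Omega=\sum_{j=1}^m\ \sum_{g\in\{2j-2,\,2j\}}\bigl(\ell_j(v_g,a_2,\dots,a_d)+v_{2j-1}-U\bigr)^2.$$
The zeros of $\Omega$ correspond bijectively to the vectors $a\in\{0,\dots,L\}^d$, by
$$v_0=v_2=\dots=v_{2m}=a_1,\qquad v_{2j-1}=U-\ell_j(a).\tag{3}$$
Call two distinct variables *linked* unless they are $v_g,v_{g'}$ with $|g-g'|\ge2$. The product of two distinct variables occurs in $\Omega$ if and only if they are linked, and then its coefficient is a positive integer.

*Step 2: The jobs.* We first form a word in the letters $1,\dots,d$, in which some occurrences of $1$ carry a star. Let $W_0$ be a concatenation of the *pieces*
$$(j\,i\,j\,i\,j)\quad(1\le i<j\le d)\qquad\text{and}\qquad(i\,i)\quad(1\le i\le d).$$
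Let
$$W=(1\,2\cdots d)\ W_0\ (1\,1^*\,1)\ W_0\ (1\,1^*\,1)\cdots W_0\ (1\,2\cdots d),$$
with $2m+1$ copies of $W_0$ and $2m$ stars. The number $R=2|W|+2$ is small.

For any two successive occurrences of a letter $i$, starred or not, at positions $h<h'$ of $W$, we create a *string* $C$ with *window*
$$[s_C,t_C]=[2h,\,2h'+1].$$
If $i\ge2$, the variable of $C$ is $a_i$. If $i=1$, it is $v_g$, where $g$ is the number of stars at positions up to and including $h$. Let $L_C\in\{L,U\}$ be the largest value of this variable. The string is a chain of jobs
$$C(1)<\dots<C(L_C)$$
of a common length $p_C$, to be chosen in Step 3. No two windows share an endpoint.

We add a chain of *markers* $z_1<\dots<z_R$, each of length $G$, to be chosen in Step 5. We impose
$$z_{s_C}<C(1),\qquad C(L_C)<z_{t_C+1}.$$
Finally, whenever $D$ is the next string of the same letter as $C$ and has the same variable, we impose
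$$C(l)<D(l)\qquad(1\le l\le L_C).\tag{4}$$

In a schedule, the *slot* $r_u$ of a job $u\in C$ is the number of markers before it, so $s_C\le r_u\le t_C$. The job is *early* if $r_u=s_C$, *late* if $r_u=t_C$, and *stray* otherwise.

Let $\xi$ be an assignment of values to all variables, and let $\xi_C$ be the value of the variable of $C$. The *regular schedule* $S(\xi)$ makes the first $\xi_C$ jobs of each string $C$ early and the others late. This determines the order of all jobs, because each slot receives jobs from at most one string. The order respects all our relations, including (4), where $s_C<s_D$ and $t_C<t_D$. In particular, the relations generate a partial order.

If $t_C<s_D$, then all of $C$ is below all of $D$. Hence the strings meeting an antichain have pairwise intersecting windows. These windows share a point $2h$ or $2h+1$. Such a point lies in at most two windows of the letter at position $h$, and in at most one window of each other letter. Allowing for one marker, the width is at most $d+2$.

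*Step 3: Choosing the lengths.* Put $\rho_C=s_C+t_C$. For a job $u$ of a string, let $y_u=x_u-Gr_u$. This is the total length of the non-marker jobs up to and including $u$. Define
$$Y=\sum_C\sum_{u\in C}p_C\rho_Cy_u.$$
The value of $Y$ on a schedule does not depend on $G$. We evaluate it on $S(\xi)$.

Let $s_C<s_D$. A job of $C$ and a job of $D$ together contribute $p_Cp_D\rho_D$ if the job of $C$ comes first, and $p_Cp_D\rho_C$ otherwise. The number of pairs of the second kind is
$$\begin{cases}0&\text{if }t_C<s_D,\\ (L_C-\xi_C)L_D&\text{if }t_D<t_C,\\ (L_C-\xi_C)\xi_D&\text{if }s_D<t_C<t_D.\end{cases}$$
In the last case we say that $C$ and $D$ *cross*, and we have $\rho_C<\rho_D$. Contributions within one string are constant. Thus $Y(S(\xi))$ is a polynomial of degree at most two, with quadratic part
$$\sum_{\{C,D\}\text{ crossing}}|\rho_C-\rho_D|\,p_Cp_D\,\xi_C\xi_D.\tag{5}$$
The variables of crossing strings are equal or linked.

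Start with $p_C=4$ for all $C$, and put $\mu=32R^3$. Every $\rho_C$ is odd. Hence the coefficient in (5) of the product of two linked variables is a multiple of $32$, and it is at most $\mu$. The corresponding coefficient of $\mu\Omega$ is a multiple of $32$, and it is at least $\mu$. We close the gap by selecting one string for each linked pair and increasing the length of its jobs. There are two cases.

(i) The variables belong to letters $i<j$. Take a piece $(j\,i\,j\,i\,j)$ in which these letters have these variables, and select the string between the two occurrences of $i$. It crosses exactly four strings. Two are the neighbouring strings of letter $i$, which have the same variable as it does. The other two are the strings of letter $j$ within the piece, and their values $\rho$ differ from its own by $4$. Increasing its job length by $1$ therefore raises the coefficient in question by $2\cdot4\cdot4=32$.

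(ii) The variables are $v_{g-1},v_g$. Select the string between the first two letters of the $g$th piece $(1\,1^*\,1)$. It crosses only the preceding string of letter $1$, whose variable is $v_{g-1}$, and the following one, whose variable is $v_g$ and whose value $\rho$ is larger by $4$. Increasing its job length by $2$ raises the coefficient in question by $32$.

In both cases no other product of distinct variables is affected. The selected strings lie in different pieces and have disjoint windows, so the adjustments do not interfere. We obtain lengths $p_C\le\kappa$, with $\kappa$ a small integer, for which
$$\mu\Omega(\xi)-Y(S(\xi))=\sum_v f_v(\xi_v).\tag{6}$$
Here $v$ runs over all variables, $\xi_v$ is the value of $v$, and each $f_v$ is a univariate polynomial of degree at most two.

The quadratic coefficients of the $f_v$ are small, and their linear coefficients are at most $L$ times a small number. Hence there is a positive integer $\eta$, at most $L$ times a small number, such that $|f_v(l)-f_v(l-1)|\le\eta$ throughout the range of each $v$. The total length $\Lambda$ of the non-marker jobs is at most $RU\kappa$. None of $\kappa,\eta,\Lambda$ depends on $G$.

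*Step 4: Reading a variable.* For each variable $v$, choose a piece $(i\,i)$ whose inner string $C$ has this variable. The preceding and the following string of letter $i$ also have this variable, and all three strings still have job length $4$.

In a regular schedule, the slots $s_C$ and $t_C$ are separated by three markers, the late jobs of the preceding string and the early jobs of the following string. Their total length is $3G+4L_C$. Consequently the affine function
$$\theta_{v,l}(x)=\frac{x_{C(l)}-x_{z_{s_C}}-4l}{3G+4L_C}$$
equals $1$ on $S(\xi)$ if $\xi_v<l$, and $0$ otherwise. For any function $f$, we therefore have on regular schedules
$$f(\xi_v)=f(L_C)-\sum_{l=1}^{L_C}\bigl(f(l)-f(l-1)\bigr)\,\theta_{v,l}(x).\tag{7}$$
Let $\Theta$ be the affine function obtained by applying (7) to the right-hand side of (6). Then $Y+\Theta=\mu\Omega$ on regular schedules.

*Step 5: The inequality.* Set
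$$G=15R^2\kappa(\Lambda+\eta).$$
Then $P$ has $RG+\Lambda$ elements, which is at most $L$ times a small number. This completes the proof of (a).

The total length of the jobs in slot $r$ is the affine function $\lambda_r=x_{z_{r+1}}-x_{z_r}-G$. Put
$$A=\sum_C\sum_{u\in C}p_C(r_u-s_C)(t_C-r_u).$$
On all schedules we have
$$Y+GA=\sum_C\sum_{u\in C}p_C(\rho_Cx_u-Gs_Ct_C)-G\sum_{r=1}^{R-1}r^2\lambda_r,$$
so $Y+GA$ is an affine function of $x$. Let $C_v$ and $D_v$ be the first and the last string with variable $v$. Define the affine functions
$$T=\sum_v\left(\frac{\lambda_{s_{C_v}}}{p_{C_v}}-\frac{\lambda_{s_{D_v}}}{p_{D_v}}\right),\qquad \Phi=(Y+GA)+\frac G3\,T+\Theta.$$
On regular schedules $A=T=0$, and hence $\Phi=\mu\Omega$.

Now consider an arbitrary schedule $S$. A *row* consists of the $l$th jobs of all strings with one given variable. It is *good* if its jobs are all early or all late, and *bad* otherwise. Let $\beta$ be the number of bad rows and $b$ the total length of the stray jobs. Clearly $A\ge b$.

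To estimate $T$, let each row contribute $1$ if its first job is early, and in addition $-1$ if its last job is early. Good rows contribute $0$. In (4) we have $s_D<t_C$, so $C(l)$ cannot be late if $D(l)$ is early. A bad row without stray jobs thus begins early and ends late, and it contributes $1$. At most $b$ rows contain stray jobs, and each contributes at least $-1$. So the rows contribute at least $\beta-2b$ in total. Every other job counted in $T$ occupies a slot that is an endpoint of another string's window, and is therefore stray. These jobs lower $T$ by at most $b$. Hence $T\ge\beta-3b$, and
$$GA+\frac G3\,T\ge\frac G3\,\beta.\tag{8}$$

Let $\xi_v$ be the number of rows of $v$ whose jobs are all early. These are the first $\xi_v$ rows, since strings are chains. We compare $S$ with $S(\xi)$. The jobs in good rows keep their slots, and these jobs and the markers keep their relative order. The remaining jobs number at most $\beta R$ and have total length at most $\beta R\kappa$. It follows that:

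- for a marker or a job in a good row, $x_u$ changes by at most $\beta R\kappa$, and so does $y_u$ where it is defined;
- for a job in a bad row, $y_u$ changes by at most $\Lambda$, and $x_u$ by at most $RG+\Lambda\le2RG$.

As $\rho_C\le2R$, the value of $Y$ changes by at most $4\beta R^2\kappa\Lambda$. There are at most $\Lambda\le G$ functions $\theta_{v,l}$, and their absolute changes sum to at most
$$\frac{\beta R\cdot2RG+2\Lambda\beta R\kappa}{3G}\le2\beta R^2\kappa.$$
Thus $\Theta$ changes by at most $2\beta R^2\kappa\eta$. With (8) and the choice of $G$, we conclude that
$$\Phi(S)\ge\mu\Omega(\xi)+\beta\Bigl(\frac G3-4R^2\kappa\Lambda-2R^2\kappa\eta\Bigr)\ge\mu\Omega(\xi)+\beta.\tag{9}$$

Hence $\Phi\ge0$ is valid for $F_0$. Let $F$ be the face that it induces. If $\beta=0$, then $S=S(\xi)$. So the vertices of $F$ are exactly the regular schedules with $\Omega=0$. Now (b) follows from (3), and (c) follows from (7) applied to the variable $v_{2j-1}$. □

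## 4. The lower bounds

We first use residues to split each stored number into many digits.

**Lemma 4.1.** *Fix positive integers $d,c,e$ with $e\le s:=dc$. For every $q\ge2$ there are a poset $P$ of width at most $d+2$ with $O(q^{c+\gamma e})$ elements, a face $F$ of $Perm(P)$, and a surjection $\delta$ from the vertices of $F$ onto $\{1,\dots,q\}^s$, with the following property. Every function of at most $e$ coordinates of $\delta$ agrees with an affine function on the vertices of $F$.*

**Proof.** By Bertrand's postulate there are distinct primes $q_1,\dots,q_s$ between $q$ and $2^sq$. Assign $c$ of them to each of $a_1,\dots,a_d$, and put $L=(2^sq)^c$. If $q_\alpha$ is assigned to $a_i$, define
$$\delta_\alpha=\min\{q,\ 1+(a_i\bmod q_\alpha)\}.$$
By the Chinese remainder theorem, $\delta$ maps $\{0,\dots,L\}^d$ onto $\{1,\dots,q\}^s$.

For each $e$-subset $E$ of $\{1,\dots,s\}$, let $\ell_E(a)=\sum_ib_ia_i$, where $b_i$ is the product of those $q_\alpha$, $\alpha\in E$, that are not assigned to $a_i$. Suppose that $\alpha\in E$ and that $q_\alpha$ is assigned to $a_i$. Then $\ell_E(a)\equiv b_ia_i\pmod{q_\alpha}$, and $b_i$ is invertible modulo $q_\alpha$. Hence $\ell_E(a)$ determines $\delta_\alpha$ for all $\alpha\in E$. Apply Theorem 3.1 to these $m=\binom se$ forms, with $B=(2^sq)^e$. □

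The matrix used next is a part of the unique disjointness matrix of [8]. Related bounds appear in [14, Section 7], and Kwan, Sauermann and Zhao [12] constructed low-dimensional polytopes whose extension complexity is close to their number of vertices. Since the precise exponent matters here, we give a direct argument. Its use of sunflowers goes back to Razborov [18].

**Proof of Theorem 1.1(b).** Apply Lemma 4.1 with $d=k-2$, $e=2$ and a large constant $c$. Identify $\delta$ with the $s$-element set $\{(\alpha,\delta_\alpha):1\le\alpha\le s\}$. For $X\subseteq\{1,\dots,s\}\times\{1,\dots,q\}$ put
$$H(X,\delta)=(|X\cap\delta|-1)^2.$$
For fixed $X$ this is nonnegative, and it is a sum of functions of at most two coordinates of $\delta$. It is therefore the slack of a valid inequality for $F$. By Yannakakis' factorization theorem [22], $H$ is a sum of at most $\operatorname{xc}(F)+1$ nonnegative matrices of rank one. Their supports are rectangles $\mathcal X\times\mathcal D$ that cover the positive entries of $H$ and contain no zero entry.

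Choose $X$ and $\delta$ uniformly and independently. With probability $2^{-s}$ they are disjoint, and then $H(X,\delta)=1$. We bound the part of this probability that one rectangle $\mathcal X\times\mathcal D$ can cover.

Put $r=\lceil2^ss\ln q\rceil$. By the Erdős–Rado lemma [7], any family of more than $s!\,r^s$ sets of size $s$ contains a *sunflower*, that is, $r$ sets consisting of a common core and pairwise disjoint nonempty petals. So $\mathcal D$ can be partitioned into sunflowers and at most $s!\,r^s$ further sets.

Suppose that $X\in\mathcal X$ is disjoint from some member of a given sunflower. Then $X$ misses the core. As the rectangle has no zero entry, $X$ meets no petal in exactly one element. A random $X$ meets each petal in exactly one element with probability at least $2^{-s}$, independently for different petals. So this situation has probability at most $(1-2^{-s})^r\le q^{-s}$.

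The disjoint pairs in the rectangle thus have total probability at most $(s!\,r^s+1)q^{-s}$. Consequently,
$$\operatorname{xc}(Perm(P))+1\ge\frac{2^{-s}q^s}{s!\,r^s+1}=q^{s-o(1)}.\tag{10}$$

For the semidefinite bound, let $s'\in\{s-1,s\}$ be odd, and let
$$f(y)=\Bigl(\frac{s'}2-\sum_{\alpha=1}^{s'}y_\alpha\Bigr)^2-\frac14,\qquad y\in\{0,1\}^{s'}.$$
Consider the matrix with entries $f(y|_J)$, where $y\in\{0,1\}^q$ and $J$ is an $s'$-subset of $\{1,\dots,q\}$. Lee, Raghavendra and Steurer [14, Theorems 1.8 and 1.12] proved that, for fixed $s'$ and $q\ge2s'$, its positive semidefinite rank is at least a positive constant times $(q/\log q)^{(s'-1)/4}$.

For each $y\in\{0,1\}^q$, the function $\delta\mapsto f(y_{\delta_1},\dots,y_{\delta_{s'}})$ is nonnegative and is a sum of functions of at most two coordinates. Their matrix is therefore a submatrix of a slack matrix of $F$. The semidefinite factorization theorem (see [14, Proposition 1.10]) gives
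$$\operatorname{xc}_{\rm psd}(Perm(P))\ge q^{(s-2)/4-o(1)}.\tag{11}$$

Given a large $n$, we can choose $q$ of order $n^{1/(c+2\gamma)}$ so that $P$ has at most $n$ elements. We bring the number to exactly $n$ by adding a chain above $P$. This changes neither the width nor the affine type of the permutahedron. In terms of $n$, the exponents in (10) and (11) are, up to $o(1)$,
$$\frac{dc}{c+2\gamma}\qquad\text{and}\qquad\frac{dc-2}{4(c+2\gamma)}.$$
For large $c$ they exceed $d-\varepsilon$ and $d/4-\varepsilon$, respectively. □

## 5. The optimization and separation problems

The faces of Section 3 also limit the running time of algorithms. Hardness with respect to the width was shown for makespan on parallel machines in [5] and for Hamiltonian paths with precedence constraints in [4]. Here there is one machine, and the objective is linear in the positions.

We assume that a poset is given by an acyclic digraph generating it. The strong exponential time hypothesis (SETH) [11] asserts that there is no $\zeta>0$ such that, for every $e$, satisfiability of $e$-CNF formulas with $\nu$ variables can be decided in time $O(2^{(1-\zeta)\nu})$.

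**Corollary 5.1.** *Consider the problem of minimizing $wx$ over $Perm(P)$ for integral $w$.*

(a) *The problem is W[1]-hard when parameterized by the width of $P$.*

(b) *Let $k\ge4$ and $0<\varepsilon\le1$. Under SETH, the problem cannot be solved for all posets of width at most $k$ in time $n^{k-2-\varepsilon}\log^{O(1)}(2+\|w\|_\infty)$.*

**Proof.** In the setting of Lemma 4.1, suppose that we want to minimize the number of violated constraints in a list, each constraint depending on at most $e$ coordinates of $\delta$. By (7), this number is an explicit affine function on $F$. By (9), $\Phi\ge1$ on all schedules outside $F$. Add a large multiple of $\Phi$, and then a still larger multiple of the sum of the slacks of the inequalities defining $F_0$. The resulting function attains its minimum over $Perm(P)$ on $F$, where it is unchanged.

For lists of polynomial length, multipliers polynomial in $n$ suffice. After clearing denominators, the weights have $O(\log n)$ bits. The digraph has $O(n)$ arcs. All implicit constants depend computably on $d,c,e$.

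(a) To decide whether a graph on $q$ vertices has a clique of size $d\ge2$, take $c=1$ and $e=2$. Require $\delta_\alpha$ and $\delta_{\alpha'}$ to be adjacent for all $\alpha<\alpha'$. The poset has width at most $d+2$ and $O(q^{1+2\gamma})$ elements, with a constant depending only on $d$. This is a parameterized reduction.

(b) Let $d=k-2$, and consider an $e$-CNF formula with $\nu$ variables. Divide the variables into $s=dc$ groups of nearly equal size, where $c\ge e$, and take $q=2^{\lceil\nu/s\rceil}$. A coordinate of $\delta$ encodes the truth values in one group, so each clause depends on at most $e$ coordinates. The instance has
$$n=O\bigl(2^{(\nu/d)(1+\gamma e/c)}\bigr)$$
elements and can be written down in time $n\,\nu^{O(1)}$. Choose $c$ so large that $(1+\gamma e/c)(1-\varepsilon/d)<1-\varepsilon/(2d)$. An algorithm as in (b) would then decide satisfiability in time $O(2^{(1-\varepsilon/(2d))\nu})$. Since $e$ is arbitrary, this contradicts SETH. □

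For bounded decomposition width, and with a decomposition at hand, the formulation of Section 2 solves the separation problem for $Perm(P)$ by linear programming in polynomial time. On the other hand, optimization reduces polynomially to separation [10]. By Corollary 5.1(a), separation for width $k$ is therefore impossible in time $f(k)\,n^{O(1)}$ with $f$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.

Theorem 1.1 places the worst-case exponent of $\operatorname{xc}(Perm(P))$ between $k-2$ and $k$, both for width $k$ and for decomposition width $k$. We do not know its exact value.
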